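# Minimax optimal federated learning with user-dependent activation, noise and local work

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study smooth convex federated learning (FL) in which user $i$ evaluates $K_i$ stochastic gradients of variance $\sigma_i^2$ per epoch and reaches the server with probability $q_i$. Armacki et al. bounded the error of FedAvg after $R$ epochs in this framework. Their leading term grows with $1/q_i$ and with the dissimilarity of the local data. We determine the minimax error for every profile $(q_i,K_i,\sigma_i)_{i\le N}$ and every $R$, up to universal constant factors in the error and in $R$. Its $R^{-1/2}$ term involves neither the probabilities nor the dissimilarity. Noise and activation interact only in a term of order $R^{-4/5}$, through the power mean of order $2/3$ of the ratios $\sigma_i^2/(q_iK_i)$. The upper bound comes from an accelerated method in which each user has its own time scale. The lower bound holds for all randomized algorithms. For strongly convex losses we obtain the optimal $1/R$ and $1/R^2$ terms. We also derive offline sampling probabilities that need no information about the minimizer.**

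***Index Terms*—Federated learning, Client sampling, Unreliable links, Acceleration, Lower bounds.**

## I. Introduction

In federated learning (FL), users train a common model through a server without revealing their data. Uploads are expensive and may fail, so the server usually hears from only some users in each epoch.

We work in the framework of Armacki et al. [1]. In every epoch, each user receives the server's broadcast and computes $K_i$ stochastic gradients of variance $\sigma_i^2$. Its upload arrives with probability $q_i$, which accounts for both sampling and link failures. The main theorem of [1] gives FedAvg the rates $R^{-1/2}$ for convex and $R^{-1}$ for strongly convex losses. The leading constants are governed by
$$\sum_i\Big(\frac{\sigma_i^2}{q_iK_i}+\frac{1-q_i}{q_i}\|\nabla f_i(w^*)\|^2\Big).$$
Related quantities drive the online sampling rule of [2]. We ask what the best algorithm can achieve with the same gradient and upload budgets.

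Several lines of work give partial answers. Stored gradients remove the effect of data dissimilarity [3], [4]. An erasure is also a form of compression, so for identical parameters the accelerated methods of [5], [6] make the leading term independent of $q$. They multiply the deterministic epoch complexity by $1/q$ and $1/q^2$, respectively. With exact gradients, the smaller factor $1+1/(\sqrt Nq)$ is known for independent compressors [7]. For nonconvex problems with a common loss and a common variance, Tyurin et al. [8] found an unavoidable cross term between noise and compression. Our $R^{-4/5}$ term is its counterpart under acceleration. To our knowledge, the optimal convex rate for a prescribed heterogeneous profile was not known.

We make two contributions. First, we give a method in which each user averages gradients over a window of its own length, while the server keeps updating. It builds on gradient sliding [9], the mixed proximal centers of Zhang and Jaillet [10], accelerated variance reduction [11], [12], and restarts [13].

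Second, we prove a matching lower bound for every profile. We borrow the even–odd splitting of a chain [14], random rotations and radial caps [15], and gradients that reveal progress only rarely [16], [17]. The new ingredient is a single chain whose links have user-dependent ranges. It makes the contributions of all time scales add, so no logarithm is lost. User-specific windows also appear in the tracking problem of Dorn et al. [18], where the bounds differ by a power of the number of scales.

## II. Problem setup

### A. Federated learning model

There are $N\ge2$ users, and the objective is
$$f(w)=\frac1N\sum_{i=1}^Nf_i(w),\qquad w\in\mathbb R^d .$$
Epoch $t=1,\dots,R$ has three phases.

1. The server broadcasts a message to all users.
2. User $i$ calls its gradient oracle at most $K_i\ge1$ times, at points of its choice.
3. User $i$ prepares a message, which is delivered if and only if $X_t^i=1$. Here $X_t^i\sim\mathrm{Bernoulli}(q_i)$ with $q_i\in(0,1]$.

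The server observes the indicators $X^i_t$ and finally outputs $\widehat w$. An *algorithm* is any randomized rule by which each party chooses its queries, messages or output from the information available to it. FedAvg as analyzed in [1] is one such rule.

The parameters $q_i,K_i,\sigma_i$, the smoothness $L$, the strong convexity $\mu$ and a bound $\Delta\ge\|w_0-w^*\|^2$ are known. Here $w_0$ is the initial model and $w^*$ is a minimizer. Put $F_i=f_i/N$, $\ell=L/N$, $q_{\min}=\min_iq_i$, and
$$v_i=\frac{\sigma_i^2}{N^2K_i},\qquad s_i=\frac{v_i}{q_i},\qquad W=\sum_is_i^{2/3}.$$
The rate depends on
$$V=\sum_iv_i,\qquad U=\frac{W^{3/2}}{\sqrt N}=\frac1N\bigg(\frac1N\sum_i\Big(\frac{\sigma_i^2}{q_iK_i}\Big)^{2/3}\bigg)^{3/2},\qquad \widehat L=L\Big(1+\frac1{Nq_{\min}^2}\Big).$$
The letters $c,C$ denote positive universal constants, which may change between occurrences.

### B. A method with user-dependent windows

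A *batch* of user $i$ at $y$ is the mean of $K_i$ oracle answers at $y$, divided by $N$. It takes one epoch and estimates $\nabla F_i(y)$ with variance at most $v_i$. Let $T$ be the power of two in $[1/q_{\min},2/q_{\min})$.

**Initialization.** Each user averages $T$ batches at $w_0$ and transmits the average in each of the next $\lceil R/3\rceil$ epochs. The server stores it as $h^i$, and sets $h^i=0$ if it never arrives. The *anchor* is initially $w=w_0$.

**Windows.** Fix a parameter $\lambda\ge24\widehat L$. Let $\beta_i=s_i^{1/3}\sqrt{\lambda/(\ell W)}$, with $\beta_i=0$ if $W=0$. Let $b_i$ be the largest power of two not exceeding
$$\min\{1/q_i,\ \max\{1,\beta_i\}\}.$$
Then $b_i$ divides $T$. The $k$-th window of user $i$ is $I_k^i=\{(k-1)b_i+1,\dots,kb_i\}$. Set $\lambda_i=18\ell b_i$ and $\Lambda=\lambda+\sum_i\lambda_ib_i$.

**A stage.** A stage takes the anchor $w$, a *center* $u$ and a number $\theta\in(0,1/4]$. It starts from $z_0=(1-2\theta)w+2\theta u$ and generates $z_1,\dots,z_T$. Write
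$$A_j=\frac{j(j+1)}2,\qquad x_j=\frac1{A_j}\sum_{l=1}^jl\,z_l.$$
Let $\bar z^i_k$ be the mean of $z_j$ over $I^i_k$, with $\bar z^i_0=\bar z^i_{-1}=z_0$. The query point $y^i_k$ is a forecast of $x_{kb_i}$: in the formula for $x_{kb_i}$, replace every $z_l$ with $l>(k-2)b_i$ by $\bar z^i_{k-2}$. Thus $y_1^i=z_0$, and $y^i_k$ is known when window $k-1$ begins. For $j\in I^i_k$, write $y^i(j)=y^i_k$ and $\bar z^i(j)=\bar z^i_{k-1}$.

The stage lasts $5T$ epochs.

1. For $T$ epochs, each user draws batches at $w$ and averages them.
2. For $2T$ epochs, it transmits this average, which overwrites $h^i$ if it arrives. Meanwhile it draws $2b_i$ batches at $y^i_1$.
3. Steps $j=1,\dots,T$ follow, each lasting two epochs. During window $k-1$, user $i$ draws $2b_i$ batches at $y^i_k$.

From its batches at $y^i_k$, the user forms disjoint groups of sizes $\lceil b_i2^{-m}\rceil$, $m=1,\dots,b_i$. These sizes sum to at most $2b_i$. At step $j\in I^i_k$ it transmits, once, the mean $g^i_j$ of the first group not yet delivered. With $X^i$ the indicator of that transmission, the server computes
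$$\widehat g_j=\sum_i\Big(h^i+\frac{X^i}{q_i}(g^i_j-h^i)\Big),$$
$$z_j=\arg\min_z\Big\{j\langle\widehat g_j,z\rangle+\frac\lambda2\|z-z_{j-1}\|^2+\sum_i\frac{\lambda_i}2\|z-\bar z^i(j)\|^2\Big\}.\tag{1}$$
It then broadcasts $z_j$ and the indicators. The stage returns the new anchor and center
$$w^+=\frac{w+x_T}2,\qquad u^+=u+\frac{z^+-z_0}{2\theta},\qquad\text{where } z^+=\frac{\lambda z_T+\sum_i\lambda_ib_i\bar z^i_{T/b_i}}{\Lambda}.$$

**A run.** A run takes a budget $R'\ge10T$, a center $u_0$, and a bound $\rho\ge\mathbb E\|u_0-w^*\|^2$. It uses $n=\lfloor R'/(10T)\rfloor$ and
$$\lambda=\max\Big\{24\widehat L,\ (R'^3V/\rho)^{1/2},\ (R'^3U\sqrt L/\rho)^{2/5}\Big\}.\tag{2}$$
It first performs $n$ stages with $\theta=1/4$, each with center $u_0$. Starting again from $u_0$, it then performs $n$ stages with $\theta_r=2/(r+8)$, $r=0,\dots,n-1$, passing the center from each to the next. The anchor and the vectors $h^i$ are always passed on.

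For convex losses the method makes one run. For strongly convex losses it makes several, as specified in Appendix A-D. The output is the last anchor.

Each upload is one vector. Compared with FedAvg, the method also needs acknowledgment bits, $O(N)$ stored vectors at the server, and $O(b_i)$ at user $i$. It relies on users computing in epochs without a delivery, as they do in the algorithm of [1].

## III. Convergence rate and optimal activation

### A. Convergence rate

We use the assumptions of [1], stated in oracle form.

**Assumption 1.** *Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. The function $f$ has a minimizer $w^*$ with $\|w_0-w^*\|^2\le\Delta$.*

**Assumption 2.** *Each oracle call uses a fresh independent sample. A call by user $i$ at $w$ has mean $\nabla f_i(w)$ and variance at most $\sigma_i^2$.*

**Assumption 3.** *The variables $X_t^i$ are mutually independent, and independent of the samples and of the algorithm's random seed.*

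Write $f^*=f(w^*)$ and define
$$\mathcal E(R,\Delta)=\sqrt{\frac{V\Delta}R}+\Big(\frac{LU^2\Delta^3}{R^4}\Big)^{1/5}+\frac{\widehat L\Delta}{R^2},\qquad \pi(R)=\sum_i(1-q_i)^R.$$
The quantity $\pi(R)$ is the expected number of users never heard in $R$ epochs. For $\mu>0$, let $\kappa=L/\mu$ and $\tau=1/q_{\min}+(\widehat L/\mu)^{1/2}$. The upper bound is proved in Appendix A.

**Theorem 1.** *Under Assumptions 1–3, for every $R\ge1$, the method of Section II-B can be tuned to give the following guarantees.*

1) *For $\mu=0$,*
$$\mathbb Ef(\widehat w)-f^*\le C\big(\mathcal E(R,\Delta)+L\Delta\,\pi(cR)\big).$$

2) *For $\mu>0$,*
$$\mathbb Ef(\widehat w)-f^*\le C\Big(\frac V{\mu R}+\frac{\sqrt\kappa\,U}{\mu R^2}+L\Delta e^{-cR/\tau}+L\Delta\,\pi(cR)\Big).$$

3) *In both bounds, $\pi(cR)$ may be replaced by $e^{-cq_{\min}R}$, provided that $V$ is replaced, also in the tuning, by a number $\bar V\ge V+Z$, where*
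$$Z=\frac1{N^2}\sum_i\frac{(1-q_i)^{\lceil R/3\rceil}}{q_i}\|\nabla f_i(w_0)\|^2.$$

Let $\mathfrak M_\mu(R)$ be the minimax value of $\mathbb Ef(\widehat w)-f^*$. The infimum is over all algorithms, with unrestricted message sizes. The supremum is over all dimensions and all instances satisfying Assumptions 1–3 with the given parameters. The lower bound is proved in Appendix B.

**Theorem 2.** *For every $N\ge2$, every profile $(q_i,K_i,\sigma_i)_{i\le N}$ and every $R\ge1$,*
$$\mathfrak M_0(R)\ge c\,\Phi(R),\qquad\text{where }\ \Phi(R)=\min\big\{L\Delta,\ \mathcal E(R,\Delta)+L\Delta\,\pi(R)\big\}.$$
*If $\mu>0$ and $\kappa\ge C$, then*
$$\mathfrak M_\mu(R)\ge c\min\Big\{\mu\Delta,\ \frac V{\mu R}+\frac{\sqrt\kappa\,U}{\mu R^2}\Big\}.$$

Returning $w_0$ has error at most $L\Delta/2$, so the two theorems give
$$c\,\Phi(R)\le\mathfrak M_0(R)\le C\,\Phi(cR).$$
Once $R\ge C\log(2N)/q_{\min}$, the term with $\pi$ is absorbed by $\widehat L\Delta/R^2$. The minimax error is then of order $\min\{L\Delta,\mathcal E(R,\Delta)\}$. In the strongly convex case the two polynomial terms are optimal. We make no such claim for the exponential terms.

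To compare with [1, Theorem 1], put
$$V_q=\sum_is_i,\qquad Z_*=\frac1{N^2}\sum_i\frac{1-q_i}{q_i}\|\nabla f_i(w^*)\|^2.$$
The convex bound there contains $\sqrt{(V_q+Z_*)\Delta/R}+L\Delta/(q_{\min}R)$, and the strongly convex bound contains $(V_q+Z_*)/(\mu R)$. Theorem 1 replaces $V_q+Z_*$ by $V$, its value under perfect communication, and accelerates the deterministic term.

Nothing is lost at short horizons. The power mean inequality gives $U\le V_q$, so the middle term of $\mathcal E$ is at most $L\Delta/R^2+\sqrt{V_q\Delta/R}$. Moreover,
$$Z\le2Z_*+2L^2\Delta e^{-q_{\min}R/3}/q_{\min}.$$
Hence the convex bound of part 3 is at most a constant times that of [1] for all $R\ge1/q_{\min}$. For smaller $R$, the bound of [1] exceeds the error of $w_0$.

### B. Optimal offline sampling probabilities $q_i$

As in [1], call $q$ feasible if $0<q_i\le k_i$ and $\sum_iq_i\le S$. Here $k_i\in(0,1]$ is the reliability of link $i$ and $S$ is the communication budget. Let
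$$q_i'=\min\big\{k_i,\ \vartheta\,v_i^{2/5}\big\},$$
where $\vartheta\in(0,\infty]$ is the largest value with $\sum_iq'_i\le S$, and $q_i'=0$ if $v_i=0$.

**Corollary 1.** *The vector $q_i^*=\frac12\big(q_i'+\min\{k_i,S/N\}\big)$ is feasible. It minimizes $\mathcal E(R,\Delta)$ over feasible vectors up to a factor $4$, simultaneously for all $R$, $L$ and $\Delta$.*

The proof is in Appendix C. The rule of [1] is proportional to $(\sigma_i^2/K_i+\|\nabla f_i(w^*)\|^2)^{1/2}$. Here the unknown gradients disappear, the exponent becomes $2/5$, and part of the budget is spread evenly.

### C. Online adaptive communication

An online rule, such as that of [2], lets transmissions depend on the observed gradients. Silence is an admissible message in our model. Theorem 2 with $q_i=k_i$ therefore covers every online rule whose uplink traffic passes entirely through the unreliable links. We leave open whether online rules can do better when the budget $S$ is much smaller than $\sum_ik_i$.

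## IV. Evaluation of the bounds

Our evaluation is analytical. First take $q_i=q$, $K_i=1$ and $\sigma_i=\sigma$. An erasure is then a contractive compressor with parameter $q$. Table I lists the resulting bounds on the number of epochs needed for error $\epsilon$, with $a=\sigma^2\Delta/(N\epsilon^2)$ and $b=\sqrt{L\Delta/\epsilon}$.

**TABLE I. Epoch complexity for convex losses and identical parameters.**

| Method | Bound |
|---|---|
| FedAvg [1] | $a/q+b^2/q$, plus dissimilarity and drift terms |
| NEOLITHIC [5], with batching | $a+b/q$, up to logarithms |
| ADEF [6] | $a+b\sqrt{Na}/q^2+b/q^2$ |
| Theorem 1 | $a+\sqrt{ab/q}+b+b/(\sqrt Nq)+\log(2N)/q$ |

For unequal users, aggregate variances do not determine the rate. Let all $q_i=N^{-1/2}$, and share a fixed total $V$ equally among $n$ users, the others being noiseless. Then $V$, $V_q$ and $\widehat L$ do not depend on $n$, whereas $U=\sqrt n\,V$. Take $R$ large and choose $V$ so that $\sqrt{V\Delta/R}=L\Delta/R^2$. The minimax error is then of order $n^{1/5}L\Delta/R^2$, which varies by a factor $N^{1/5}$ as $n$ ranges from $1$ to $N$.

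## V. Conclusion

We determined the minimax error of smooth convex FL for every profile of activation probabilities, variances and local gradient counts. Missed uploads leave the leading term unchanged. Their interaction with noise is measured exactly by a power mean of order $2/3$, and user-dependent windows attain it. User-dependent smoothness constants and tuning without known parameters remain open.

## Appendix A. Convergence analysis

For a convex $\ell$-smooth function $F$, [19, Theorem 2.1.5] gives
$$\frac1{2\ell}\|\nabla F(x)-\nabla F(y)\|^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\frac\ell2\|x-y\|^2.\tag{3}$$

For parts 1 and 2 of Theorem 1, set $\bar V=V$ and condition on every user being heard during initialization. This does not change the law of the samples or of later indicators. For part 3 we do not condition, and $\bar V$ replaces $V$ in (2) and in $\mathcal E$.

Let $\omega^i$ be the anchor at which $h^i$ was computed, initially $w_0$. The indicators alone determine which average is stored, and every such average has mean squared error at most $v_i/T\le q_iv_i$. The default value $h^i=0$ has error $\|\nabla F_i(w_0)\|$. So in both cases, at all times,
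$$\sum_iq_i^{-1}\,\mathbb E\|h^i-\nabla F_i(\omega^i)\|^2\le\bar V.\tag{4}$$

The windows satisfy $b_i^2\le1+\beta_i^2$ and $b_i\ge\frac12\min\{1/q_i,\beta_i\}$. Since $\ell\sum_i\beta_i^2\le\lambda$ and $\lambda\ge24\widehat L$, we get
$$\Lambda\le20\lambda,\qquad\sum_i\frac{s_i}{b_i}\le2V+2U\sqrt{L/\lambda},\qquad\lambda\ge6\ell T^2.\tag{5}$$

Fix a stage. Let $\Omega=\bar V+U\sqrt{L/\lambda}$ and $e_j=\widehat g_j-\sum_i\nabla F_i(y^i(j))$. Define
$$H=\frac1\ell\sum_i\mathbb E\|\nabla F_i(w)-\nabla F_i(\omega^i)\|^2,\qquad D_j=\frac1\ell\sum_i\mathbb E\|\nabla F_i(y^i(j))-\nabla F_i(w)\|^2,$$
where $H$ is evaluated at the start of the stage. The overwrite of $h^i$ fails with probability $(1-q_i)^{2T}\le1/4$, independently of the past. After the overwrites, the same expression is therefore at most $H/4$.

### A. Bounding the communication variance

**Lemma 1.** *Let $\mathcal G_j$ be generated by the indicators and delivered messages before step $j$. Then $\mathbb E[e_j\mid\mathcal G_j]=0$, and*
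$$\mathbb E\|e_j\|^2\le3T\ell\,(D_j+H/4)+16\Omega.$$

*Proof.* The vectors $z_{j-1},h^i,y^i(j)$ are $\mathcal G_j$-measurable. The index $m_i$ of the group offered by user $i$ is determined by earlier indicators. That group has never been delivered, and all query points depend only on delivered data. Given $\mathcal G_j$, the samples in the offered groups thus keep their original independent laws.

It follows that the users' contributions to $e_j$ are conditionally centered and independent, and
$$\mathbb E[\|e_j\|^2\mid\mathcal G_j]\le\sum_i\frac1{q_i}\Big(\|\nabla F_i(y^i(j))-h^i\|^2+\frac{2^{m_i}v_i}{b_i}\Big).$$
The variable $m_i-1$ is binomial with fewer than $b_i\le1/q_i$ trials. Hence $\mathbb E2^{m_i}\le2(1+q_i)^{b_i}<6$.

Split the first difference at $\nabla F_i(w)$ and $\nabla F_i(\omega^i)$, at the cost of a factor $3$. Using $1/q_i\le T$ and (4), we obtain
$$\mathbb E\|e_j\|^2\le3T\ell(D_j+H/4)+3\bar V+6\sum_i\frac{s_i}{b_i}.$$
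Now apply (5). □

### B. Bounding the optimality gap

Write $\mathcal D_i=\frac{\lambda_i}2\sum_{j=1}^T\|z_j-\bar z^i(j)\|^2$.

**Lemma 2.** *For every $z$,*
$$\sum_{j=1}^Tj\langle\widehat g_j,z_j-z\rangle\le\frac\Lambda2\big(\|z_0-z\|^2-\|z^+-z\|^2\big)-\frac\lambda2\sum_{j=1}^T\|z_j-z_{j-1}\|^2-\sum_i\mathcal D_i.$$

*Proof.* Optimality in (1) gives $j\widehat g_j=\lambda(z_{j-1}-z_j)+\sum_i\lambda_i(\bar z^i(j)-z_j)$. To each term apply
$$2\langle p-z_j,z_j-z\rangle=\|p-z\|^2-\|z_j-z\|^2-\|z_j-p\|^2,$$
and sum over $j$. By convexity, $\sum_{j\in I_k^i}\|z_j-z\|^2\ge b_i\|\bar z^i_k-z\|^2$. The distances to $z$ therefore telescope, and their total is at most
$$\frac\Lambda2\|z_0-z\|^2-\frac\lambda2\|z_T-z\|^2-\sum_i\frac{\lambda_ib_i}2\|\bar z^i_{T/b_i}-z\|^2.$$
Convexity and the definition of $z^+$ finish the proof. □

### C. Bounding the local drift

Let $\phi^i_j$ be the affine tangent of $F_i$ at $y^i(j)$.

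**Lemma 3.** *For every user $i$, $\ A_TF_i(x_T)\le\sum_{j=1}^Tj\,\phi^i_j(z_j)+\mathcal D_i$.*

*Proof.* We omit the index $i$. Let $E_k=\sum_{j\in I_k}\|z_j-\bar z_{k-1}\|$, with $I_0=\emptyset$ and $E_0=0$. For $n=kb$,
$$A_n(x_n-y_k)=\sum_{j\in I_{k-1}\cup I_k}j\,(z_j-\bar z_{k-2}).$$
Since $b\|\bar z_{k-1}-\bar z_{k-2}\|\le E_{k-1}$, this vector has norm at most $n(2E_{k-1}+E_k)$. As $n^2\le2A_n$,
$$\frac\ell2A_n\|x_n-y_k\|^2\le\ell(6E_{k-1}^2+3E_k^2).$$
Apply the upper bound in (3) at $y_k$, and expand $A_nx_n=A_{n-b}x_{n-b}+\sum_{j\in I_k}jz_j$ inside the tangent. The tangent lies below $F$, so
$$A_nF(x_n)\le A_{n-b}F(x_{n-b})+\sum_{j\in I_k}j\,\phi_j(z_j)+\ell(6E_{k-1}^2+3E_k^2).$$
For $k=1$ the first term on the right is zero. Sum over $k$. By Cauchy–Schwarz, $9\ell\sum_kE_k^2\le9\ell b\sum_j\|z_j-\bar z(j)\|^2=\mathcal D$. □

### D. Completing the proof of Theorem 1

*One stage.* Put
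$$\delta=\mathbb Ef(w)-f^*,\quad\Psi=\delta+\frac H8,\quad\varrho=\mathbb E\|u-w^*\|^2,\quad M=\frac{\Lambda}{A_T},\quad\nu=\frac{4T\Omega}\lambda.$$
A superscript $+$ denotes the value after the stage. We show that
$$\Psi^+\le(1-\theta)\Psi+\theta^2M(\varrho-\varrho^+)+\nu.\tag{6}$$

Take $z=(1-2\theta)w+2\theta w^*$. Then $z_0-z=2\theta(u-w^*)$ and $z^+-z=2\theta(u^+-w^*)$. By (3) and $1-2\theta\ge1/2$,
$$\mathbb E\sum_i\phi^i_j(z)-f^*\le(1-2\theta)\delta-D_j/4.$$
We also have $\sum_i\phi^i_j(z_j)=\sum_i\phi_j^i(z)+\langle\widehat g_j-e_j,z_j-z\rangle$, and
$$-j\langle e_j,z_j-z\rangle\le-j\langle e_j,z_{j-1}-z\rangle+\frac{jT}{2\lambda}\|e_j\|^2+\frac\lambda2\|z_j-z_{j-1}\|^2.$$
The first term on the right has mean zero. Sum Lemma 3 over $i$ and apply Lemma 2. The terms $\mathcal D_i$ cancel, and
$$\mathbb Ef(x_T)-f^*\le(1-2\theta)\delta+2\theta^2M(\varrho-\varrho^+)+\sum_j\frac j{A_T}\Big(\frac T{2\lambda}\mathbb E\|e_j\|^2-\frac{D_j}4\Big).$$
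By Lemma 1 and $\lambda\ge6\ell T^2$, the last sum is at most $H/16+2\nu$.

Let $J=\ell^{-1}\sum_i\mathbb E\|\nabla F_i(w^+)-\nabla F_i(w)\|^2$. Apply the lower bound in (3) with $y=w^+$ to $x=w$ and to $x=x_T$, and average. This gives
$$\delta^+\le\tfrac12\delta+\tfrac12\big(\mathbb Ef(x_T)-f^*\big)-J/4.$$
Furthermore, $H^+\le2(H/4)+2J$. In $\Psi^+=\delta^++H^+/8$ the terms with $J$ cancel. The coefficient of $H$ is $\frac1{32}+\frac1{16}\le\frac{1-\theta}8$. This proves (6).

*One run.* Let $\Psi_r$ be the value after $r$ stages. The first half of the run gives
$$\Psi_n\le(3/4)^n\Psi_0+M\rho/4+4\nu.$$
In the second half, divide (6) by $\theta_r^2$. We have $(1-\theta_r)/\theta_r^2\le1/\theta_{r-1}^2$ and $(1-\theta_0)/\theta_0^2=12$. Telescoping yields
$$\Psi_{2n}\le\frac{4(12\Psi_n+M\rho)}{(n+7)^2}+n\nu\le(3/4)^n\Psi_0+\frac{16M\rho}{n^2}+4n\nu.$$
Now $M\le40\lambda/T^2$ and $R'/20\le nT\le R'/10$. The last two terms are thus at most
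$$C\Big(\frac{\lambda\rho}{R'^2}+\frac{R'\bar V}\lambda+\frac{R'U\sqrt L}{\lambda^{3/2}}\Big).$$
With the choice (2), we conclude that
$$\Psi_{2n}\le C\big(e^{-cq_{\min}R'}\Psi_0+\mathcal E(R',\rho)\big).\tag{7}$$

*The schedule.* If $R<60T$, return $w_0$. Its error is at most $L\Delta/2\le CL\Delta e^{-cq_{\min}R}$. Otherwise, initialization takes at most $R/2$ epochs and ends with $H=0$, so that $\Psi\le L\Delta/2$.

For $\mu=0$, make one run with $R'=\lfloor R/2\rfloor$, $u_0=w_0$ and $\rho=\Delta$. By (7), the error is at most $C(\mathcal E(R,\Delta)+L\Delta e^{-cq_{\min}R})$.

For $\mu>0$, let $\epsilon_k=2^{-k-1}L\Delta$. Run $k=0,1,\dots$ takes the current anchor as $u_0$, with $\rho=2\epsilon_k/\mu$ and budget
$$R_k=\bigg\lceil C_1\bigg(\tau+\frac{\bar V}{\mu\epsilon_k}+\Big(\frac{\sqrt\kappa\,U}{\mu\epsilon_k}\Big)^{1/2}\bigg)\bigg\rceil.$$
Suppose $\Psi\le\epsilon_k$ before this run. Strong convexity makes $\rho$ a valid bound. For a large universal $C_1$, (7) then gives $\Psi\le\epsilon_{k+1}$ afterwards.

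Perform as many runs as fit into $R/2$ epochs, say $k$ of them. The error is at most $\epsilon_k$, and
$$\frac R2<\sum_{l=0}^kR_l\le C\bigg((k+1)\tau+\frac{\bar V}{\mu\epsilon_k}+\Big(\frac{\sqrt\kappa\,U}{\mu\epsilon_k}\Big)^{1/2}\bigg).$$
One of the three terms is at least $cR$. Hence
$$\epsilon_k\le C\Big(L\Delta e^{-cR/\tau}+\frac{\bar V}{\mu R}+\frac{\sqrt\kappa\,U}{\mu R^2}\Big).$$
This proves part 3.

For parts 1 and 2, return $w_0$ if some user is not heard during initialization. This adds at most $L\Delta\,\pi(R/3)$ to the expected error. Finally, $e^{-cq_{\min}R}$ is at most $\pi(cR/2)$ when $q_{\min}\le1/2$, and at most $C/R^2$ otherwise. It is also at most $e^{-cR/\tau}$. □

## Appendix B. Lower bound

Take $w_0=0$. We may assume that user $i$ makes exactly $K_i$ calls per epoch. All convex instances below have $L/2$-smooth losses $f_i$.

### A. A chain with user-dependent ranges

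Choose an integer $m$ and some disjoint pairs of users. Give each pair an integer *range* $b\in[1,m/2]$, and write $b_i=b$ for both members. One member has parity $o_i=0$ and the other has $o_i=1$. Unpaired users have $f_i=0$ and exact oracles. Set
$$a=\sqrt{\Delta/m},\qquad\eta=\frac a{8m},\qquad\gamma_i=\frac{\ell b_ia}{16m},\qquad\psi_i(x)=\int_0^x\min\Big\{\gamma_i,\frac\ell8(y-2\eta)_+\Big\}dy.$$

*The losses.* User $i$ owns the indices $k\in\{1,\dots,m\}$ with $\lceil k/b_i\rceil\equiv o_i\pmod2$. Let $Q\in\mathbb R^{d\times m}$ have orthonormal columns $Q_k$. Write $x_k=\langle Q_k,w\rangle$ for $k\ge1$, and $x_k=a$ for $k\le0$. Define
$$G_i^n(w)=\sum_{k\le n,\ k\text{ owned by }i}\psi_i(x_{k-b_i}-x_k).$$
No coordinate occurs in two terms. So $G_i^n$ is convex and $\ell/4$-smooth, and any sum of $j$ of its terms is $\gamma_i\sqrt{2j}$-Lipschitz. All terms are nonnegative and vanish at $w^*=aQ\mathbf 1$, which has $\|w^*\|^2=\Delta$.

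We next make distant queries uninformative. Let $\Gamma_i=\gamma_i\sqrt{2m}$, and let $B\ge\sqrt\Delta$ be large and independent of $d$. Put
$$\varphi_i(w)=2\Gamma_i\big(\sqrt{B^2+\|w\|^2}-2B\big),\qquad\chi_i(x)=\int_0^x\min\Big\{1,\frac{y_+}{\Gamma_iB}\Big\}dy,$$
$$F_i^n=G_i^n+\chi_i(\varphi_i-G_i^n),\qquad F_i=F_i^m,\qquad f_i=NF_i.$$
These functions have the following properties.

- The map $(g,p)\mapsto g+\chi_i(p-g)$ is convex and nondecreasing in both arguments, so $F_i^n$ is convex.
- The gradient $\nabla F_i^n=(1-\chi_i')\nabla G_i^n+\chi_i'\nabla\varphi_i$ has Lipschitz constant at most $\ell/4+11\Gamma_i/B$. This is at most $\ell/2$ for large $B$.
- We have $F_i\ge G_i^m\ge0$ and $F_i(w^*)=0$, so $f^*=0$.
- If $\|w\|\ge6B$, then $\varphi_i-G_i^n\ge\Gamma_i(\|w\|-5B)\ge\Gamma_iB$. There $\nabla F_i^n=\nabla\varphi_i$ for all $n$, and $F_i\ge\Gamma_iB/2$.

*The oracles.* Let $r_i(n)$ be the least number $jb_i\ge n$ with $j\ge0$ and $j\equiv o_i\pmod 2$. The map $r_i$ is nondecreasing, $r_i\circ r_i=r_i$, and $n\le r_i(n)<n+2b_i$.

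For a query $w$, let $n=\mathrm{prog}(w)$ be the largest $k\in\{1,\dots,m\}$ with $|x_k|>\eta$, or $0$ if there is none. Let $r=r_i(n)$. With a fresh coin $\xi\sim\mathrm{Bernoulli}(p_i)$, the oracle returns
$$N\Big(\nabla F_i^n(w)+\frac\xi{p_i}\big(\nabla F_i^r(w)-\nabla F_i^n(w)\big)\Big).\tag{8}$$
An owned index $k>r$ has $k-b_i>n$, so its term and the gradient of that term vanish at $w$. Hence $\nabla F_i^r(w)=\nabla F_i(w)$, and (8) is unbiased.

The difference $G_i^r-G_i^n$ has at most $b_i$ terms. It is thus $g$-Lipschitz with $g=\gamma_i\sqrt{2b_i}$. It vanishes at $w^*$, so it is at most $7Bg$ when $\|w\|\le6B$. For such $w$,
$$\|\nabla F_i^r(w)-\nabla F_i^n(w)\|\le g+\frac{7Bg}{\Gamma_iB}\cdot3\Gamma_i=22g.$$
For other $w$ the two gradients coincide. Assumption 2 therefore holds if $p_i=1$, and also if
$$p_i=\min\{1,\ 10^3N^2\gamma_i^2b_i/\sigma_i^2\}.\tag{9}$$

### B. Bounding the progress of an algorithm

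Let $Y_t^i=1$ if some coin of the paired user $i$ equals $1$ in epoch $t$, and $Y^i_t=0$ otherwise. Fix $\iota\in\{0,1\}$. Define $P_0=0$ and
$$P_t=\max\Big(\{P_{t-1}+\iota\}\cup\{r_i(P_{t'-1}):\ i\text{ paired},\ t'\le t,\ Y^i_{t'}=X^i_t=1\}\Big).$$
This process depends only on the coins and the indicators.

**Lemma 4.** *If $\Pr(P_R\le m/2)\ge1/2$, then for every algorithm some instance above has*
$$\mathbb Ef(\widehat w)-f^*\ge\frac{\ell\Delta}{256\,m^2}\sum_{\rm pairs}b^2.$$

*Proof.* Draw $Q$ uniformly. Fix the coins, the indicators and the algorithm's seed.

At any moment of epoch $t$, define the *level* of user $i$ as the maximum of $P_{t-1}$ and of the values $r_i(P_{t'-1})$ over the epochs $t'\le t$ in which one of its coins has already equaled $1$. The level is at most $r_i(P_{t-1})$. Unpaired users have level $P_{t-1}$, and the output has level $P_R$.

Consider a censored execution, in which a query at level $j$ is answered by (8) with $n$ computed from $x_1,\dots,x_j$ only. We claim that a user's information at level $j$ is a function of $Q_1,\dots,Q_j$, and that the server's information after epoch $t$ is a function of the first $P_t$ columns. This follows by induction:

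- An answer with $\xi=0$ uses only the first $j$ columns.
- An answer with $\xi=1$ uses at most the first $r_i(j)\le r_i(P_{t-1})$ columns, and $r_i(P_{t-1})$ is the new level.
- A message delivered in epoch $t$ comes from a user of level at most $P_t$.

Given the first $j$ columns, each $Q_k$ with $k>j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. For a query or output $w$ of level $j$ in the censored execution, Markov's inequality gives
$$\Pr\big(\|w\|\le6B,\ |\langle Q_k,w\rangle|>\eta\big)\le\frac{36B^2}{\eta^2(d-m)}.$$
There are at most $m(1+R\sum_iK_i)$ such events. For large $d$, none occurs with probability at least $3/4$. In that case the censored and true executions coincide, since answers at $\|w\|\ge6B$ do not depend on $n$. So with overall probability at least $1/4$, either $\|\widehat w\|\ge6B$ or $\mathrm{prog}(\widehat w)\le m/2$.

In the second case, consider a pair of range $b$. Together its members own every index once, and
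$$\frac1m\sum_{k=1}^m(x_{k-b}-x_k)\ge\frac{b(a-\eta)}m\ge2\eta+\frac{ba}{2m}.$$
By Jensen's inequality, the pair contributes to $f(\widehat w)$ at least
$$m\cdot\frac\ell{16}\Big(\frac{ba}{2m}\Big)^2=\frac{\ell b^2\Delta}{64m^2}.$$
In the first case it contributes at least $\Gamma_iB/2$, which is larger for large $B$. Averaging over $Q$ finishes the proof. □

### C. Completing the proof of Theorem 2

*Step 1: the statistical term.* Suppose $V>0$. Take $d=1$, Gaussian noise of variance $\sigma_i^2$, and
$$f_i(w)=\frac\vartheta2w^2\mp\frac{Nv_i}V\vartheta\sqrt\Delta\,w,\qquad\vartheta=\frac12\min\Big\{L,\sqrt{\frac V{R\Delta}}\Big\}.$$
The two minimizers are $\pm\sqrt\Delta$. The Kullback–Leibler divergence between the two laws of all oracle answers is $2R\vartheta^2\Delta/V\le1/2$. By Pinsker's inequality, on one of the instances the output misses the correct sign with probability at least $1/4$. Hence
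$$\mathfrak M_0(R)\ge\vartheta\Delta/8=\tfrac1{16}\min\{L\Delta,\sqrt{V\Delta/R}\}.$$

*Step 2: users that are never heard.* Take $d=1$, exact oracles, and
$$f_i(w)=\frac L4w^2-\Big(\pm\frac{L\sqrt\Delta}2+\zeta(\xi_i-\bar\xi)\Big)w.$$
Here the sign is uniform and common to all users, and the $\xi_i$ are independent standard Gaussians with average $\bar\xi$. The minimizer is $\pm\sqrt\Delta$.

Any proper subfamily of $(\xi_i-\bar\xi)_i$ has a nondegenerate Gaussian law. Condition on indicators under which some user is never heard. The total variation distance between the laws of the output under the two signs then tends to zero as $\zeta\to\infty$. Such indicators occur with probability at least $1-e^{-\pi(R)}$. Hence
$$\mathfrak M_0(R)\ge cL\Delta\min\{1,\pi(R)\}.$$

*Step 3: the deterministic term.* Use Lemma 4 with $b=1$, $p_i=1$ and $\iota=0$. Then $P_R\le R$. Taking $\lfloor N/2\rfloor$ pairs and $m=2R$ gives $\mathfrak M_0(R)\ge cL\Delta/R^2$.

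If $R<1/q_{\min}$, then either $R=1$, or $q_{\min}<1/2$ and $\pi(R)\ge1/4$. In both cases $\mathfrak M_0(R)\ge cL\Delta$, as required. From now on assume $R\ge1/q_{\min}$.

Take a single pair whose member $i$ of parity $1$ has $q_i=q_{\min}$. The process $P_t$ leaves an even value only when this user delivers, so $P_R\le2\sum_tX_t^i$. By Markov's inequality, Lemma 4 applies with $m=\lceil8q_{\min}R\rceil$. It gives the bound $c\ell\Delta/(q_{\min}R)^2$. Altogether,
$$\mathfrak M_0(R)\ge c\widehat L\Delta/R^2.$$

*Step 4: the middle term.* Order the users so that $s_1\ge s_2\ge\cdots$. Put
$$W'=\sum_{j\le N/2}s_{2j}^{2/3},\qquad\Xi=\Big(\frac{\ell W'^3\Delta^3}{R^4}\Big)^{1/5}.$$
Since $LU^2=\ell W^3$ and $W\le s_1^{2/3}+2W'$,
$$\Big(\frac{LU^2\Delta^3}{R^4}\Big)^{1/5}\le\Big(\frac{\ell\Delta}{q_1^2R^2}\Big)^{1/5}\Big(\frac{v_1\Delta}R\Big)^{2/5}+2\Xi\le\frac{\widehat L\Delta}{R^2}+\sqrt{\frac{V\Delta}R}+2\Xi.$$
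In view of Steps 1–3, it remains to prove $\mathfrak M_0(R)\ge c\,\Xi$ under the condition
$$\Xi\ge4\max\{L\Delta/R^2,\sqrt{V\Delta/R}\}.\tag{10}$$

Define $\alpha$ by $\alpha^5=R^3/(\ell^2\Delta W')$, and let $\alpha_j=\alpha s_{2j}^{1/3}$. Then
$$\Xi=\frac{\ell\Delta}{R^2}\sum_j\alpha_j^2.$$
Indices with $\alpha_j<1$ contribute at most $L\Delta/R^2$ to $\Xi$. If $\alpha_j>R$, then $\alpha_j^2\le\alpha_j^3/R\le\alpha^3v_{2j}$, because $q_{2j}R\ge1$. These indices contribute at most
$$\frac{\ell\Delta\alpha^3V}{R^2}=\frac{V\Delta}{R\,\Xi}.$$
By (10), the indices with $1\le\alpha_j\le R$ contribute at least $\Xi/2$.

For each such $j$, pair the users $2j-1$ and $2j$, with range $\lfloor\alpha_j\rfloor\ge\alpha_j/2$. Take $m=8R$, $\iota=1$, and $p_i$ from (9). Since $P_t$ grows by at least one per epoch,
$$r_i(P_{t'-1})\le P_{t-1}-(t-t')+2b_i.$$
A coin can therefore affect the process only if a delivery follows within $2b_i$ epochs. More precisely,
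$$P_t-P_{t-1}\le1+\sum_{i\text{ paired}}2b_iX_t^i\sum_{t':\,0\le t-t'<2b_i}Y^i_{t'}.$$
We have $\mathbb EY^i_{t'}\le K_ip_i\le10^3\gamma_i^2b_i/v_i$ and $\gamma_i^2=\ell^2b_i^2\Delta/(256m^3)$. Both users of pair $j$ satisfy $b_i^5/s_i\le\alpha^5s_{2j}^{2/3}$. By independence of the coins and the indicators,
$$\mathbb E(P_t-P_{t-1})\le1+\frac{\ell^2\Delta}{32R^3}\sum_{i\text{ paired}}\frac{b_i^5}{s_i}\le1+\frac{\ell^2\Delta\,\alpha^5W'}{16R^3}\le2.$$
Thus $\Pr(P_R\le4R)\ge1/2$, and Lemma 4 gives $\mathfrak M_0(R)\ge c\,\Xi$. This proves $\mathfrak M_0(R)\ge c_0\Phi(R)$ for a universal $c_0>0$.

*Step 5: strongly convex losses.* Let
$$\Delta'=\min\Big\{\Delta,\ c_1\max\Big\{\frac V{\mu^2R},\frac{\sqrt\kappa\,U}{\mu^2R^2}\Big\}\Big\}.$$
For a small universal $c_1$ and $\kappa\ge\max\{2,1/c_0\}$, we have $c_0\min\{L\Delta',\mathcal E(R,\Delta')\}\ge\mu\Delta'$.

Take the convex instances above with $\Delta'$ in place of $\Delta$, and add $\frac\mu2\|w\|^2$ to every $f_i$. The new losses are $L$-smooth and $\mu$-strongly convex, and the norm of the minimizer does not increase. The new oracles can be simulated from the old ones, so any algorithm for the new instances is also an algorithm for the old ones. At every point, the new error is at least the old error minus $\mu\Delta'/2$. Hence $\mathfrak M_\mu(R)\ge\mu\Delta'/2$. □

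## Appendix C. Optimal communication probability

*Proof of Corollary 1.* The vector $q^*$ is positive and is the average of two vectors that obey the link and budget constraints. It is therefore feasible.

Let $q$ be any feasible vector. Since $q_{\min}\le\min\{\min_ik_i,S/N\}$, we have $q^*_{\min}\ge q_{\min}/2$. Hence $\widehat L(q^*)\le4\widehat L(q)$.

We next show that $W(q')\le W(q)$, omitting users with $v_i=0$. If $\vartheta=\infty$, then $q_i'=k_i$ and the claim is immediate. Otherwise $\sum_iq_i'=S$, and $q_i'$ minimizes the convex function
$$x\mapsto(v_i/x)^{2/3}+\tfrac23\vartheta^{-5/3}x$$
on $(0,k_i]$. Summing over $i$ and using $\sum_iq_i\le S$ proves the claim.

As $q^*\ge q'/2$, it follows that $U(q^*)\le2U(q)$. Finally, $V$ does not depend on $q$. Each term of $\mathcal E$ at $q^*$ is thus at most four times its value at $q$. □
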